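# Unconstrained formulations of standard quadratic problems: a short proof of equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Grippo and Palagi showed that minimizing a quadratic form over the standard simplex is equivalent to minimizing a quartic Rayleigh quotient over the nonzero vectors. Local and global minimizers correspond, and second-order points of the quotient correspond to KKT points satisfying the weak second-order condition. We give a short proof, for every symmetric matrix, in which neither the gradient nor the Hessian of the quotient is computed. It compares function values along arcs. One further identity settles their quartic polynomial formulation, under their strict copositivity assumption.

**Key Words:** standard quadratic optimization, squared variables, second-order conditions.

## 1 Introduction and preliminaries

### 1.1 Standard quadratic problems and their unconstrained formulations

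Let $A$ be a real symmetric $n\times n$ matrix and put $\varphi(y)=\frac12y^\top Ay$ for $y\in\mathbb R^n$. The standard quadratic optimization problem (StQP) is

$$\min\{\varphi(y):y\in\Delta\},\qquad \Delta=\{y\in\mathbb R^n_+:e^\top y=1\}. \tag{1}$$

Here $e=e_1+\dots+e_n$ is the sum of the coordinate vectors. We write $\|\cdot\|$ for the Euclidean norm and $X=\operatorname{Diag}\{x\}$, so that $Xx$ has entries $x_i^2$.

In [4], Bomze and Palagi used the substitution $y=Xx$ to move Problem (1) to the unit sphere. In [3], Bomze, Grippo and Palagi introduced two formulations without the sphere constraint. The first is the quotient problem

$$\min\Big\{f(x)=\frac{x^\top XAXx}{2\|x\|^4}:x\ne0\Big\}. \tag{2}$$

The second is the quartic problem

$$\min\big\{\Psi(x)=\tfrac12x^\top XCXx-\|x\|^2:x\in\mathbb R^n\big\},\qquad C=\tfrac12A+\gamma ee^\top, \tag{3}$$

where $C$ is assumed strictly copositive, that is, $\gamma+\varphi>0$ on $\Delta$.

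The main result of [3] is the correspondence between the solutions of these problems and those of (1). It is spread over Theorems 5–8 for Problem (2) and Theorems 14–16 for Problem (3), in the numbering of the technical report. Its core is the second-order equivalence in Theorems 7 and 8. We prove all seven statements, using no outside result except Taylor's formula.

Similar equivalences are known for general smooth objectives. They were obtained by Li, McKenzie and Yin [9] for the simplex, Ding and Wright [6] for the orthant, Tang and Toh [10] for polyhedra, and Kumar et al. [7] for products of simplices. For squared slack variables, see also [1, Section 3.3.2]. The proofs in [3, 6, 7, 9, 10] compute the second derivatives of the transformed problem and then insert test directions. The proof below dispenses with that computation.

Several of its ingredients are borrowed. Parabolic arcs are a classical tool for second-order conditions [5, Chapter 3]. Levin, Kileel and Boumal [8] study general parametrizations by means of curves, and show in particular that second-order points on the sphere give KKT points on the simplex. The continuity argument for minimizers is the one in [3]. The device behind (3) goes back to [2], and the minimization of $\Psi$ along rays appears in [3].

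Section 1.2 fixes the optimality conditions. Sections 2 and 3 treat Problems (2) and (3), and Section 4 compares the argument with the earlier ones.

### 1.2 Optimality conditions

For $\bar y\in\Delta$ put

$$\mathcal I=\{i:\bar y_i>0\},\qquad \mathcal Z=\{z:e^\top z=0,\ z_i=0\text{ for }i\notin\mathcal I\},\qquad \mu=A\bar y-2\varphi(\bar y)e .$$

The point $\bar y$ is a *KKT point* of (1) if $\mu\ge0$ and $\mu_i=0$ for all $i\in\mathcal I$. Since $\mu^\top\bar y=0$ always holds, the first requirement implies the second. A KKT point is a *second-order point* of (1) if also $\varphi(z)\ge0$ for all $z\in\mathcal Z$. This is the weak second-order condition (WSS) of [3].

Expanding $\varphi$ about $\bar y$ and using $e^\top y=1$ gives

$$\varphi(y)-\varphi(\bar y)=\mu^\top y+\varphi(y-\bar y)\qquad\text{for all }y\in\Delta. \tag{4}$$

Now let $F$ be a function of class $C^2$ near $\bar x\in\mathbb R^n$. We call $\bar x$ *stationary* for $F$ if $\nabla F(\bar x)=0$, and a *second-order point* of $F$ if also $\nabla^2F(\bar x)\succeq0$. Both properties can be read off from function values. We write $u\ge o(r)$ for $\min\{u,0\}=o(r)$.

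**Proposition 1 (Optimality conditions through function values)** *The point $\bar x$ is stationary ($k=1$), respectively a second-order point ($k=2$), if and only if*

$$F(x)-F(\bar x)\ge o(\|x-\bar x\|^k)\qquad\text{as }x\to\bar x. \tag{5}$$

*It suffices that (5) holds along each line through $\bar x$.*

**Proof.** Necessity follows from Taylor's formula. Along the line $x=\bar x+td$, the left side of (5) is $t\nabla F(\bar x)^\top d+\frac12t^2d^\top\nabla^2F(\bar x)d+o(t^2)$. As $t$ takes both signs, (5) forces the coefficient of $t$ to vanish. For $k=2$ it then forces the coefficient of $t^2$ to be nonnegative. $\square$

## 2 The quotient formulation

### 2.1 The transformation and its right inverses

For $x\neq0$ let $T(x)=Xx/\|x\|^2$. The map $T$ is smooth, takes its values in $\Delta$, and satisfies $f=\varphi\circ T$.

Fix $\bar x\ne0$ and let $\bar y=T(\bar x)$. Choose signs $\sigma_i\in\{-1,1\}$ with $\bar x_i=\sigma_i|\bar x_i|$, and define

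$$S(y)_i=\sigma_i\|\bar x\|\sqrt{y_i},\qquad y\in\Delta .$$

Then $S$ is continuous, $S(\bar y)=\bar x$, and $T(S(y))=y$. Hence $\varphi=f\circ S$ on $\Delta$.

### 2.2 Quotient vs. StQP: correspondence of solutions

**Theorem 2 (Equivalence of the quotient formulation and the StQP)** *Let $\bar x\ne0$ and $\bar y=T(\bar x)$.*

*(a) $\bar x$ is a local (global) minimizer of (2) if and only if $\bar y$ is a local (global) minimizer of (1).*

*(b) If $\bar y$ is a KKT point of (1), then $\bar x$ is stationary for $f$.*

*(c) $\bar x$ is a second-order point of $f$ if and only if $\bar y$ is a second-order point of (1).*

**Proof.** Part (a) holds because $f=\varphi\circ T$ and $\varphi=f\circ S$, where $T$ and $S$ are continuous and exchange $\bar x$ and $\bar y$.

*From the simplex to the quotient.* Let $\bar y$ be a KKT point. For $d\in\mathbb R^n$ and small $|t|$, put $y(t)=T(\bar x+td)$ and $z=y'(0)$. Then $z\in\mathcal Z$, because $e^\top y(t)=1$ and $y_i(t)=O(t^2)$ for $i\notin\mathcal I$. Since $\mu\ge0$ and $y(t)\ge0$, identity (4) gives

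$$f(\bar x+td)-f(\bar x)\ \ge\ \varphi(y(t)-\bar y)=t^2\varphi(z)+o(t^2).$$

By Proposition 1, this proves (b) and the "if" part of (c).

*From the quotient to the simplex.* Let $\bar x$ be a second-order point of $f$. For $1\le j\le n$ and $z\in\mathcal Z$, consider the two arcs

$$y(t)=\bar y+t^2(e_j-\bar y)\qquad\text{and}\qquad y(t)=\bar y+tz .$$

Both lie in $\Delta$ for small $|t|$. On both we have $S(y(t))=\bar x+O(|t|)$, because the square root is smooth at $\bar y_i>0$ for $i\in\mathcal I$, and $y_i(t)=O(t^2)$ for $i\notin\mathcal I$. Proposition 1 therefore gives

$$\varphi(y(t))-\varphi(\bar y)=f(S(y(t)))-f(\bar x)\ \ge\ o(t^2).$$

On the first arc, the left side equals $t^2\mu_j+O(t^4)$ by (4). Hence $\mu\ge0$, so $\bar y$ is a KKT point and $\mu$ vanishes on $\mathcal I$. On the second arc, the left side then equals $t^2\varphi(z)$ by (4). Hence $\varphi(z)\ge0$. $\square$

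Every $\bar y\in\Delta$ equals $T(\bar x)$ for $\bar x_i=\sqrt{\bar y_i}$. Thus parts (a) and (b) contain Theorems 5 and 6 of [3], and part (c) contains Theorems 7 and 8.

In [3], the second-order conditions for $f$ are written out in the following form, called (SNR):

$$(A\bar X\bar x)_i\ge2f(\bar x)\|\bar x\|^2\quad\text{for all }i,\text{ with equality for }i\in\mathcal I, \tag{6}$$

$$\bar X_{\mathcal I}A_{\mathcal{II}}\bar X_{\mathcal I}\succeq f(\bar x)\big(2\bar x_{\mathcal I}\bar x_{\mathcal I}^\top+\|\bar x\|^2I_{\mathcal I}\big)-\tfrac12\operatorname{Diag}\{A\bar X\bar x\}_{\mathcal I}. \tag{7}$$

Here $I$ is the identity matrix, and subscripts denote restriction to $\mathcal I$. To cover this wording without relying on the Hessian formula of [3], we check it directly.

**Proposition 3 (Explicit form of the second-order conditions)** *A point $\bar x\ne0$ satisfies (6) and (7) if and only if $\bar y=T(\bar x)$ is a second-order point of (1).*

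**Proof.** After division by $\|\bar x\|^2$, condition (6) says that $\bar y$ is a KKT point. Assume this, and put $B=A-2\varphi(\bar y)ee^\top$. The two diagonal matrices on the right of (7) cancel, so (7) reads $\bar X_{\mathcal I}B_{\mathcal{II}}\bar X_{\mathcal I}\succeq0$, or equivalently $B_{\mathcal{II}}\succeq0$.

The vectors supported in $\mathcal I$ are exactly those of the form $w=z+\alpha\bar y$ with $z\in\mathcal Z$ and $\alpha\in\mathbb R$. Since $B\bar y=\mu$ vanishes on $\mathcal I$, we have $w^\top Bw=z^\top Bz=2\varphi(z)$. So (7) holds exactly when $\varphi\ge0$ on $\mathcal Z$. $\square$

## 3 The quartic formulation

### 3.1 Separating the radius

Throughout this section $\gamma+\varphi>0$ on $\Delta$. For nonzero $x$ and $\bar x$, write $s=\|x\|^2$ and $\bar s=\|\bar x\|^2$. The definition of $C$ gives

$$\Psi(x)=\tfrac12s^2\big(\gamma+f(x)\big)-s .$$

Since $f$ is constant on rays, differentiation in $s$ shows that every stationary point $\bar x\ne0$ of $\Psi$ satisfies

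$$\bar s\,\big(\gamma+f(\bar x)\big)=1. \tag{8}$$

Whenever (8) holds, we have $\gamma=1/\bar s-f(\bar x)$ and $\Psi(\bar x)=-\bar s/2$. Therefore

$$\Psi(x)-\Psi(\bar x)=\frac{s^2}{2}\big(f(x)-f(\bar x)\big)+\frac{(s-\bar s)^2}{2\bar s}\qquad\text{for all }x\ne0. \tag{9}$$

### 3.2 Quartic vs. StQP: correspondence of solutions

**Theorem 4 (Equivalence of the two unconstrained formulations)** *The origin is neither a local minimizer nor a second-order point of $\Psi$. A point $\bar x\ne0$ is a global minimizer, a local minimizer, a stationary point, or a second-order point of $\Psi$ if and only if it satisfies (8) and has the same property for $f$.*

**Proof.** The first claim follows from $\Psi(x)=-\|x\|^2+O(\|x\|^4)$.

Let $\bar x\ne0$. Each of the four properties for $\Psi$ implies stationarity, so we may assume (8). For $F=f$ or $F=\Psi$, each property is a lower bound on $F(x)-F(\bar x)$. In the order listed, the bounds are $0$ everywhere, $0$ near $\bar x$, $o(\|x-\bar x\|)$, and $o(\|x-\bar x\|^2)$.

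Dropping the last term of (9) shows that each bound passes from $f$ to $\Psi$. In the global case, note also that $\Psi(0)=0>\Psi(\bar x)$.

Conversely, the map $R(x)=\|\bar x\|\,x/\|x\|$ is smooth for $x\ne0$ and fixes $\bar x$, so $R(x)-\bar x=O(\|x-\bar x\|)$. Applying (9) at $R(x)$ gives

$$\Psi(R(x))-\Psi(\bar x)=\tfrac12\bar s^2\big(f(x)-f(\bar x)\big).$$

Hence each bound passes from $\Psi$ to $f$. $\square$

**Corollary 5 (Equivalence of the quartic formulation and the StQP)** *Let $C$ be strictly copositive, and put $Q(y)_i=\sqrt{y_i/(\gamma+\varphi(y))}$ for $y\in\Delta$.*

*(a) If $\bar x$ is a global minimizer, a local minimizer, or a second-order point of $\Psi$, then $\bar x\neq0$ and $T(\bar x)$ has the same property for (1).*

*(b) If $\bar y$ has one of these properties for (1), then $Q(\bar y)$ has it for $\Psi$. In particular, $\Psi$ attains its minimum.*

*(c) If $\bar y$ is a KKT point of (1), then $Q(\bar y)$ is stationary for $\Psi$.*

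**Proof.** The point $Q(\bar y)$ satisfies (8), and $T(Q(\bar y))=\bar y$. Now combine Theorems 2 and 4. For the last claim in (b), note that $\varphi$ attains its minimum on the compact set $\Delta$. $\square$

The corollary contains Theorems 11, 14, 15 and 16 of [3]. Theorem 16 there concludes only that $T(\bar x)$ is a KKT point. Here the weak second-order condition and the converse follow as well.

## 4 Comparison with earlier proofs

The proof of the second-order equivalence in [3] has three stages. It differentiates the quotient twice, splits the Hessian into blocks, and transports quadratic forms by the substitutions $z=\bar X(d-(\bar x^\top d)\bar x)$ and $d_i=z_i/\bar x_i$. The quartic formulation then needs its own gradient and Hessian.

The shortest related proof known to us is that of Ding and Wright [6, Theorem 2.3]. It concerns a function $g(Xx)$, with $g$ minimized over the orthant, and rests on the Hessian formula $2\operatorname{Diag}\{\nabla g\}+4X\nabla^2g\,X$. To reach Theorem 2(c) that way, one must add two steps to their proof: differentiate $g(p)=\varphi(p)/(e^\top p)^2$ twice, and eliminate the radial direction to return to the simplex. The proof of [9, Theorem 1] works with the Hessian of a Lagrangian on the sphere, and the passage from the sphere to the quotient would again have to be added.

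The two arcs in the proof of Theorem 2 are the counterparts of the test directions $d=e_j$ and $d_i=z_i/\bar x_i$ used in these papers. The saving comes from drawing the arcs in the simplex, where (4) gives the objective exactly. No derivative formula for $f$, $T$ or $\Psi$ is then needed, and there is no block decomposition or multiplier for the sphere. Complementarity follows from $\mu\ge0$, a single inequality gives both stationarity and nonnegative curvature, and the same map $S$ serves for minimizers and for second-order points.
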